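# LOWER BOUNDS ON THE LOSS FROM USING AN INCORRECT STATIONARY COVARIANCE FUNCTION ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

Let $K_0$ and $K_1$ be stationary covariance functions that are compatible on $[0,1]$, and let the spectral density of $K_0$ be bounded below by a multiple of $(1+\lambda^2)^{-p}$. For certain autoregressive pairs, Stein gave upper bounds on the Kullback divergence lost by observing the process at only $n$ sites and on the inefficiency of predictions based on $K_1$. Here it is shown that every design with $n$ sites loses at least $cn^{-2p}$ of the divergence, unless $K_1-K_0$ solves on $(-1,1)$ a homogeneous linear differential equation with constant coefficients and order at most $2\lceil p\rceil$. The spectral density need not be smooth. If it is of exact order $(1+\lambda^2)^{-p}$, the bound extends to sequential designs and, for designs with gaps $O(n^{-1})$, to the inefficiency in predicting one fixed weighted integral. For integer $p$ the threshold is exact: at order $2p$, finitely many sites with derivative observations can carry all the information, and any faster power of $n$ can occur as the least loss. Lower bounds valid for every design are also obtained when both spectral densities have this exact order and their relative difference is eventually of one sign and of order $|\lambda|^{-\nu}$, $\nu>\frac12$. They are attained for autoregressive $K_0$, and they show that a rate conjectured by Stein fails for every such pair when $\nu=p+\frac12$.

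*AMS subject classifications.* Primary 62M20; secondary 41A25, 60G15, 62K05.

*Key words and phrases.* Kriging, saturation, equivalent Gaussian measures, Kullback divergence, optimal design.

**1. Introduction.** This paper asks how small the bounds in Stein (1990) could be made by a favorable choice of the two covariance functions and of the design. Let $z(\cdot)$ be a zero-mean process on $[0,1]$, and let $K_0$ and $K_1$ be continuous stationary covariance functions, the first correct and the second presumed. We assume throughout that they are *compatible*, which means that the zero-mean Gaussian measures $P_0$ and $P_1$ they define on $[0,1]$ are equivalent.

Write $I=E_0\log(dP_0/dP_1)$ for the Kullback divergence and $M$ for twice the symmetrized divergence. Let $I_T$ and $M_T$ be the same quantities for the observations from a design $T$. Stein (1990) showed that $M-M_T$ controls the inefficiency of every linear prediction made with $K_1$, and he proposed $I-I_T$ as a design criterion. For the spectral densities $(a^2+\lambda^2)^{-p}$ and $(b^2+\lambda^2)^{-p}$, with $p$ an integer and derivatives observed at $n$ well-spread sites, he obtained $M-M_T=O(n^{-\min(3,2p)})$. For $p=1$ he proved that the rate is exact and that equal spacing is asymptotically optimal.

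We suppose that $K_0(t)=\int e^{i\lambda t}f_0(\lambda)\,d\lambda$ and that, for some real $p>\frac12$, either

$$f_0(\lambda)\ge c(1+\lambda^2)^{-p}\tag{1.1}$$

or, more strongly,

$$f_0(\lambda)\asymp(1+\lambda^2)^{-p}.\tag{1.2}$$

Put $m=\lceil p\rceil$. A *design* is a finite set of sites in $[0,1]$, at each of which we observe $z$ and possibly some of its mean square derivatives. It is *full* if all the derivatives that exist are observed. Let $\mathscr D_n$ be the class of designs with at most $n$ sites. Some statements concern sequences $\{T_n\}$ such that

$$T_n\in\mathscr D_n,\qquad\text{the longest subinterval of }[0,1]\text{ free of sites has length }O(n^{-1}).\tag{1.3}$$

Let $\Delta=K_1-K_0$ and $D=d/dt$. Define the *order* of $\Delta$ as the least degree of a nonzero polynomial $q$ with $q(D)\Delta=0$ on $(-1,1)$, and as infinity if there is none. Thus the order is infinite unless $\Delta$ is an exponential polynomial on $(-1,1)$.

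The main result, proved in Section 2, is that under (1.1) every design in $\mathscr D_n$ has $I-I_T\ge cn^{-2p}$ once the order exceeds $2m$. If (1.2) and (1.3) also hold, the same lower bound applies to the inefficiency of prediction. Section 3 shows that, under (1.2), choosing the sites sequentially cannot beat this rate. Section 4 treats spectral densities whose relative difference decays like a power, and shows that neither of the two rates conjectured in Stein (1990) is correct as stated. Section 5 shows that for integer $p$ the main result fails at order $2p$.

Conditions for the inefficiency to tend to zero are given by Stein (1988) and Kirchner and Bolin (2022). Stein (1999) obtained further rates of convergence, on lattices and, under conditions on the spectral density, on an interval. The upper bounds in Section 4 are of that kind, and they are included to show that the lower bounds are attained.

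The rate $n^{-2p}$ is classical for predicting a given weighted integral [Sacks and Ylvisaker (1966, 1970) and Ritter (2000)]. In the present problem, however, the functionals to be predicted are defined only implicitly, through a Wiener–Hopf equation. Under (1.2) they can be finite combinations of point values even when $\Delta$ is analytic on $(-1,1)$. A similar obstacle arises in the saturation theorem of Wenzel (2026) for kernel approximation, which assumes a fast rate along all quasi-uniform designs because one design can be adapted to the target. We use stationarity to produce a single functional to which no design can be adapted. The tool is the classical fact that differentiation has deficiency indices at most $(1,1)$ in the space generated by a stationary process on an interval [Krein (1940)]. Related finite-rank commutation identities are developed by Sakhnovich (1980).

**2. General results.** For a predictand $h$, let $e_i(h)$ be the error of the best linear predictor from $T$ computed under $K_i$. As in Stein (1990), put

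$$a_T(h)=\frac{E_0e_1(h)^2}{E_0e_0(h)^2}-1,\qquad b_T(h)=\frac{E_1e_0(h)^2}{E_0e_0(h)^2}-1,$$

with both set to $0$ if $e_0(h)=0$. Suprema over $h$ are taken over the closed linear span of $z(t)$, $0\le t\le1$. Positive constants $c$ and $C$ may depend on $K_0$, $K_1$, $p$ and the constant in (1.3), but not otherwise on $n$ or the design.

THEOREM 1. *Suppose $K_0$ and $K_1$ are compatible, $f_0$ satisfies* (1.1), *and the order of $\Delta$ exceeds $2m$.*

(i) *There is a $c>0$ such that, for all $n\ge1$ and all $T\in\mathscr D_n$, each of*

$$I-I_T,\qquad M-M_T,\qquad \sup_h\{a_T(h)+b_T(h)^2\}$$

*is at least $cn^{-2p}$.*

(ii) *If $f_0$ satisfies* (1.2), *there is a $g\in L^2[0,1]$ such that $h=\int_0^1g(t)z(t)\,dt$ satisfies*

$$\liminf_{n\to\infty}n^{2p}a_{T_n}(h)>0$$

*for every sequence of designs satisfying* (1.3).

We first fix notation. Write $\hat x(\lambda)=\int e^{i\lambda t}x(dt)$ and

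$$|x|_s^2=\frac1{2\pi}\int(1+\lambda^2)^s|\hat x(\lambda)|^2\,d\lambda$$

for the squared norm of the Sobolev space $H^s(\mathbb R)$. By Hölder's inequality, $\log|x|_s$ is convex in $s$.

Identify $z(t)$ with the point mass $\delta_t$. The predictands then form a real Hilbert space $H$ with inner product $\langle x,y\rangle=\int\hat x\,\overline{\hat y}\,f_0\,d\lambda$ and norm $\|\cdot\|$. By (1.1), its elements are distributions supported in $[0,1]$, and $|x|_{-p}\le C\|x\|$. The space $\mathcal C=C_c^\infty(0,1)$ is dense in $H$, since each $\delta_t$ is a limit of its elements. Under (1.2), $\|x\|\asymp|x|_{-p}$ and $H$ consists of all real elements of $H^{-p}(\mathbb R)$ supported in $[0,1]$.

By duality, each $u\in H^p[0,1]$ has a representer $u^\flat\in H$ with

$$\langle u^\flat,y\rangle=y(u)\quad(y\in H),\qquad\|u^\flat\|\le C\|u\|_{H^p[0,1]}.\tag{2.1}$$

Let $\Pi$ be the orthogonal projection onto the span of the observations from $T$, and let $Q=Q_T=1-\Pi$. If $u\in H^p(\mathbb R)$ vanishes near the sites, then $u^\flat\in QH$, so that

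$$|y(u)|\le C\|Qy\|\,|u|_p\qquad(y\in H).\tag{2.2}$$

Let $B$ be the self-adjoint operator on $H$ for which $\langle(1+B)x,y\rangle$ is the covariance of $x$ and $y$ under $K_1$. By the Feldman–Hájek theorem, compatibility holds if and only if $B$ is Hilbert–Schmidt and $1+B$ has a bounded inverse [Ibragimov and Rozanov (1978), Chapter 3]. For $x\in\mathcal C$ we have $Bx=(\Delta*x)^\flat$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

LEMMA 1. *Uniformly in $T$ and in $h$ with $Qh\neq0$,*

$$I-I_T\asymp M-M_T\asymp\|QB\|_2^2,\tag{2.3}$$

$$a_T(h)\asymp\frac{\|\Pi BQh\|^2}{\|Qh\|^2},\qquad b_T(h)=\frac{\langle BQh,Qh\rangle}{\|Qh\|^2}.\tag{2.4}$$

PROOF. The quantities $I$ and $M$ equal $\operatorname{tr}\varphi(B)$ with, respectively,

$$\varphi(\beta)=\tfrac12\Big\{\log(1+\beta)-\frac{\beta}{1+\beta}\Big\}\quad\text{and}\quad\varphi(\beta)=\frac{\beta^2}{1+\beta}.$$

Likewise $I_T$ and $M_T$ equal $\operatorname{tr}\varphi(\Pi B\Pi)$. In both cases $\varphi'(\beta)/\beta$ is bounded away from $0$ and $\infty$ on the convex hull of the spectrum of $B$.

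By the minimax principle, the $k$th largest positive eigenvalue of $\Pi B\Pi$ lies between $0$ and that of $B$, and similarly for negative eigenvalues. Comparing term by term,

$$\operatorname{tr}\varphi(B)-\operatorname{tr}\varphi(\Pi B\Pi)\asymp\|B\|_2^2-\|\Pi B\Pi\|_2^2=\|QB\|_2^2+\|\Pi BQ\|_2^2 .$$

Since $\|\Pi BQ\|_2\le\|QB\|_2$, this proves (2.3).

Next, $e_0(h)=Qh$ and $e_1(h)=Qh-y$, where $y\in\Pi H$ solves $\Pi(1+B)y=\Pi BQh$. Hence $\|y\|\asymp\|\Pi BQh\|$, while $a_T(h)=\|y\|^2/\|Qh\|^2$. The formula for $b_T$ follows from the definition of $B$. □

LEMMA 2. *The rank of $B$ equals the order of $\Delta$.*

PROOF. Since $\mathcal C$ is dense, the rank is the dimension of $V=\{(\Delta*x)|_{[0,1]}:x\in\mathcal C\}$. A polynomial $q(D)$ annihilates $V$ if and only if $q(D)\Delta=0$ on every interval $(t-1,t)$ with $0\le t\le1$, that is, on $(-1,1)$. For such a nonzero $q$ we have $\dim V\le\deg q$.

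Conversely, $V$ is invariant under $D$. If it has finite dimension, it is annihilated by the characteristic polynomial of $D|_V$, which has degree $\dim V$. □

The next lemma is the main step. It shows that $B$ commutes with differentiation after finitely many linear conditions are imposed, however irregular $f_0$ may be.

LEMMA 3. *Let $\Gamma$ be the closure of $\{(y,y'):y\in\mathcal C\}$ in $H\times H$, and let*

$$\Gamma^*=\{(v,w)\in H\times H:\ \langle w,y\rangle+\langle v,y'\rangle=0\text{ for all }y\in\mathcal C\}.$$

*Then $\Gamma$ is a subspace of $\Gamma^*$ of codimension at most $2$. For each $k\ge1$ there is a subspace $X_k\subset\mathcal C$ of codimension at most $2k$ on which $D^kBx=Bx^{(k)}$ as distributions on $\mathbb R$. In particular,*

$$|Bx|_{k-p}\le C_k\big(\|Bx\|+\|Bx^{(k)}\|\big)\qquad(x\in X_k).\tag{2.5}$$

PROOF. Stationarity of $K_0$ gives $\Gamma\subset\Gamma^*$. Suppose $(v,w)\in\Gamma^*$ is orthogonal to $\Gamma$, so that $\langle v,y\rangle+\langle w,y'\rangle=0$ for $y\in\mathcal C$. Adding and subtracting the relation that defines $\Gamma^*$, we get

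$$\langle v+w,\,y+y'\rangle=0,\qquad\langle v-w,\,y-y'\rangle=0\qquad(y\in\mathcal C).$$

Now $\{y\pm y':y\in\mathcal C\}=\{x\in\mathcal C:\int x(t)e^{\pm t}dt=0\}$, which has codimension $1$ in a dense subspace of $H$. So $v+w$ and $v-w$ each lie in a fixed space of dimension at most $1$. This proves the first claim.

For $x,y\in\mathcal C$,

$$\langle Bx',y\rangle+\langle Bx,y'\rangle=\int\{(\Delta*x)\,y\}'\,dt=0,$$

so $(Bx,Bx')\in\Gamma^*$. Let $X_k$ be the set of $x\in\mathcal C$ with $(Bx^{(j)},Bx^{(j+1)})\in\Gamma$ for $0\le j<k$. Each $j$ imposes at most two linear conditions.

Convergence in $H$ implies convergence of distributions, so $(v,w)\in\Gamma$ implies $w=Dv$. Thus $D^kBx=Bx^{(k)}$ on $X_k$, and (2.5) follows from (1.1). □

The last lemma is standard. Its first part is the bump function argument of quadrature theory [see Ritter (2000)], and its second rests on a sampling inequality of the type in Narcowich, Ward and Wendland (2005).

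LEMMA 4. (i) *If $h\in H$ agrees on $(0,1)$ with a nonzero square integrable function, then $\|Q_Th\|\ge c_hn^{-p}$ for all $n$ and all $T\in\mathscr D_n$.*

(ii) *Under* (1.2) *and* (1.3), *$\|Q_{T_n}x\|\le Cn^{-p}|x|_0$ for all $x\in L^2[0,1]$ and all large $n$.*

PROOF. Fix an integer $L\ge2$ and a function in $\mathcal C$ with values in $[0,1]$ and integral at least $1-1/L$. Divide $(0,1)$ into $Ln$ equal open cells, and place a rescaled copy of this function in each cell that contains no site. The sum $\chi\in\mathcal C$ vanishes near the sites and satisfies

$$0\le\chi\le1,\qquad\int_0^1(1-\chi)\le2/L,\qquad\sup|\chi^{(j)}|\le C_{L,j}\,n^j.\tag{2.6}$$

Choose $\phi\in\mathcal C$ with $h(\phi)=1$. By the Cauchy–Schwarz inequality, $h(\chi\phi)\ge\frac12$ if $L$ is large enough, depending only on $h$ and $\phi$. Also $|\chi\phi|_0\le C$ and $|\chi\phi|_m\le Cn^m$, so $|\chi\phi|_p\le Cn^p$. Now (2.2) gives (i).

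For (ii), divide $[0,1]$ into equal intervals $J$ with $|J|\asymp n^{-1}$, each containing $m$ sites at mutual distances at least $c|J|$. Let $u\in H^p(\mathbb R)$ vanish at the sites, and let $[u]_J$ be its Sobolev–Slobodeckij seminorm of order $p$ on $J$. The Bramble–Hilbert lemma and the Sobolev embedding give a polynomial of degree less than $m$ that is within $C|J|^{p-1/2}[u]_J$ of $u$ throughout $J$. Lagrange interpolation at the $m$ sites bounds the polynomial itself by a multiple of the same quantity. Hence $\int_Ju^2\le C|J|^{2p}[u]_J^2$, and summing over $J$,

$$\|u\|_{L^2[0,1]}\le Cn^{-p}|u|_p.\tag{2.7}$$

Take $e=Q_{T_n}x$ and $u=K_0*e$. Then $u$ vanishes at the sites, and $|u|_p\le C\|e\|$ by (1.2). Therefore $\|e\|^2=\int_0^1xu\le Cn^{-p}|x|_0\|e\|$. □

PROOF OF THEOREM 1. By Lemma 2, $B\mathcal C$ has dimension greater than $2m$. By Lemma 3, there is therefore an $x\in X_m$ with $\|x\|=1$ and $h=Bx\ne0$. Since $m\ge p$, (2.5) shows that $h$ is a square integrable function. It does not depend on the design. Lemma 4 gives

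$$\|QB\|_2\ge\|QB\|\ge\|Qh\|\ge cn^{-p}\qquad(T\in\mathscr D_n).$$

Part (i) follows from Lemma 1 and the inequality $\|QB\|^2=\|BQ\|^2\le\|\Pi BQ\|^2+\|QBQ\|^2$.

For (ii), take $T=T_n$ and the same $h$. We have

$$\|\Pi BQh\|\ge\langle Qh,B\Pi x\rangle=\|Qh\|^2-\langle Qh,BQx\rangle\ge\|Qh\|\big(\|Qh\|-\|QBQ\|\,\|Qx\|\big).$$

By Lemma 4(ii), $\|Qx\|=O(n^{-p})$ and $Q\to0$ strongly. Since $B$ is compact, $\|QBQ\|\to0$. Thus $\|\Pi BQh\|/\|Qh\|\ge cn^{-p}$ for large $n$, and (2.4) completes the proof. □

The condition on the order is easy to verify. It holds whenever $\Delta$ is not analytic on $(-1,1)$. It also holds if $K_1$ has a spectral density $f_1$ and $f_1-f_0$ is of one sign and not almost everywhere zero. In that case $\langle Bx,x\rangle\ne0$ for every nonzero $x\in\mathcal C$, because $\hat x$ is entire.

**3. Divergences under sequential sampling.** Suppose now that $z$ is Gaussian and that (1.2) holds, so that $z$ and its mean square derivatives have continuous versions. A *sequential design* $\mathcal S$ of size $n$ chooses $n$ sites one at a time, each as a measurable function of the earlier observations. Let $I_{\mathcal S}$ be the Kullback divergence between the laws of the resulting data under $P_0$ and $P_1$.

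COROLLARY 1. *If $f_0$ satisfies* (1.2) *and the order of $\Delta$ exceeds $2m$, then $I-I_{\mathcal S}\ge cn^{-2p}$ for every sequential design of size $n$.*

PROOF. Put $A=B(1+B)^{-1}$, so that $(1+B)^{-1}=1-A$. Let $\{\phi_k\}$ be an orthonormal basis of $H$, and let $\xi_k$ be the random variable corresponding to $\phi_k$. Since $A$ is Hilbert–Schmidt, $\zeta=\sum_k\xi_kA\phi_k$ is a random element of $H$. It does not depend on the basis.

Each site is a function of earlier data. By induction on the number of steps, the conditional laws of the process given the data are therefore those for the realized design $T$, regarded as fixed. Use a basis adapted to $\Pi H\oplus QH$, and let $w\in\Pi H$ be the vector of observed coordinates. Under $P_0$ the remaining coordinates are independent standard normal. Under $P_1$ they have precision operator $W=1-QAQ$ on $QH$ and mean $W^{-1}QAw$.

The spectrum of $W$ lies in a fixed compact subset of $(0,\infty)$, so the conditional divergence satisfies

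$$\tfrac12\langle W^{-1}QAw,QAw\rangle+\tfrac12\operatorname{tr}(W-1-\log W)\ge c\big(\|QAw\|^2+\|QAQ\|_2^2\big).$$

The right side is $c\,E_0(\|Q\zeta\|^2\mid\text{data})$. Put $d_n(v)=\inf_{T\in\mathscr D_n}\|Q_Tv\|$. The chain rule for divergences gives

$$I-I_{\mathcal S}\ge c\,E_0\,d_n(\zeta)^2.$$

The operators $A$ and $B$ have the same range. After rescaling the function $h$ from the proof of Theorem 1, we may thus choose the basis so that $h=A\phi_1$. Under $P_0$, $\zeta'=\zeta-2\xi_1h$ has the same law as $\zeta$. Taking the union of two designs shows that

$$2|\xi_1|\,d_{2n}(h)\le d_n(\zeta)+d_n(\zeta').$$

Taking $L^2(P_0)$ norms, we get $E_0d_n(\zeta)^2\ge d_{2n}(h)^2\ge cn^{-2p}$ by Lemma 4. □

**4. Explicit bounds.** In this section $K_1$ has a spectral density $f_1$, both $f_0$ and $f_1$ satisfy (1.2), and $r=f_1/f_0-1$. If $r(\lambda)=O(|\lambda|^{-\nu})$ with $\nu>\frac12$, the pair is compatible [Ibragimov and Rozanov (1978), Chapter 3, Theorem 17]. Section 4.1 states the results and Section 4.2 proves them.

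4.1. *Main results.* Define

$$\rho_n=n^{-2p}\sum_{k=1}^nk^{2p-2\nu}\asymp\begin{cases}n^{1-2\nu},&\frac12<\nu<p+\frac12,\\ n^{-2p}\log(n+1),&\nu=p+\frac12,\\ n^{-2p},&\nu>p+\frac12.\end{cases}$$

PROPOSITION 1. *Let $f_0$ and $f_1$ satisfy* (1.2) *with real $p>\frac12$. Suppose that, for large $|\lambda|$, $r$ has one sign and $|r(\lambda)|\asymp|\lambda|^{-\nu}$, where $\nu>\frac12$. Then*

$$I-I_T\asymp M-M_T\ge c\rho_n\qquad\text{for all }n\text{ and all }T\in\mathscr D_n.\tag{4.1}$$

*For designs satisfying* (1.3) *and all large $n$,*

$$\sup_ha_{T_n}(h)\ge cn^{-2\min(\nu,p)}.\tag{4.2}$$

PROPOSITION 2. *Let $p$ be an integer and $f_0(\lambda)=(a^2+\lambda^2)^{-p}$ with $a>0$. Suppose $f_1$ satisfies* (1.2) *and $r(\lambda)=O(|\lambda|^{-\nu})$, where $\nu>\frac12$. For full designs that contain $0$ and $1$ and satisfy* (1.3),

$$M-M_{T_n}=O(\rho_n),\qquad\sup_ha_{T_n}(h)=O(n^{-2\min(\nu,p)}).$$

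For integer $p$, the bounds of Proposition 1 are therefore attained. Taking $\nu>p+\frac12$ shows that those of Theorem 1 are attained as well.

For the pair $(a^2+\lambda^2)^{-p}$ and $(b^2+\lambda^2)^{-p}$ with distinct $a,b>0$ and integer $p$, we have $\nu=2$. By (4.1), no design improves on Stein's rate $n^{-\min(3,2p)}$ for $M-M_T$, whatever the value of $p$. He conjectured that this is also the exact order of $\sup_ha_{T_n}(h)$ for the designs of Proposition 2. That order is in fact $n^{-\min(4,2p)}$.

His second conjecture concerns integer $p$, the same designs, and the pairs of Proposition 1 with $r$ eventually negative. It states that $M-M_{T_n}=O(\max(n^{-2p},n^{1-2\nu}))$, with an extra factor $(\log n)^2$ on the second term when $\nu$ is an odd integer. By (4.1), this fails at $\nu=p+\frac12$ for every such pair and every choice of sites. For other $\nu$, no such pair and no design can improve on the conjectured power of $n$.

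4.2. *Proofs.* In both propositions $|r(\lambda)|\le C(1+|\lambda|)^{-\nu}$. Since $\langle By,w\rangle=\int r\,\hat y\,\overline{\hat w}\,f_0$, the Cauchy–Schwarz inequality gives

$$\|By\|\le C|y|_{-p-\nu}\qquad(y\in H).\tag{4.3}$$

PROOF OF PROPOSITION 1. We apply Lemma 3 to a large space of functions oscillating at frequency $N$, and so bound the singular values of $QB$ one at a time. Constants do not depend on $N$.

Fix an integer $l>p+\nu+2m$ and a nonzero $\omega\in\mathcal C$. Let $V_N$ be the span of the functions $\omega^{(l)}(Nt-i)$, $0\le i<N$, which have disjoint supports. For $x\in V_N$, differentiating or integrating $l$ times gives $|x|_{\pm l}\le CN^{\pm l}|x|_0$. By log-convexity and $|x|_0^2\le|x|_s|x|_{-s}$,

$$|x|_s\asymp N^s|x|_0\qquad(|s|\le l).\tag{4.4}$$

For the appropriate sign, $\pm rf_0\ge c(1+\lambda^2)^{-p-\nu/2}-C(1+\lambda^2)^{-l}$ for all $\lambda$. Hence there is an $N_0\ge8m$ such that

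$$|\langle Bx,x\rangle|\ge cN^{-2p-\nu}|x|_0^2\qquad(x\in V_N,\ N\ge N_0).\tag{4.5}$$

Let $N\ge N_0$, $x\in V_N\cap X_{2m}$ and $h=Bx$. By (2.5), (4.3) and (4.4), we have $|h|_s\le CN^{s-\nu}|x|_0$ for $s=-p$ and $s=2m-p$, and hence for all $s$ between. On the other hand, $|\langle h,x\rangle|\le C|h|_0|x|_{-2p}$, so (4.5) gives $|h|_0\ge cN^{-\nu}|x|_0$. Thus

$$|h|_0\asymp N^{-\nu}|x|_0\asymp N^{p-\nu}\|x\|,\qquad|h|_s\le CN^s|h|_0\quad(0\le s\le m).\tag{4.6}$$

In particular, $G=B(V_N\cap X_{2m})$ has dimension at least $N-4m\ge N/2$.

We next show that much of $G$ lives away from the sites. For $h\in G$, (4.6) gives $\sup h^2\le2|h|_0|h'|_0\le CN|h|_0^2$. An $L^2$-orthonormal basis $\{h_i\}$ of $G$ therefore satisfies $\sum_ih_i(t)^2\le CN$ for all $t$.

Given $T\in\mathscr D_n$, take $\chi$ as in (2.6). The nonnegative quadratic form $\int_0^1(1-\chi)h^2$ on $G$ has trace at most $2CN/L$. Fix $L$ so that this is at most $N/8$. Then at most $N/4$ of its eigenvalues exceed $\frac12$. So there is a subspace $G'\subset G$, of dimension at least $N/4$, on which $\int\chi h^2\ge\frac12|h|_0^2$.

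Suppose $N\le4n$. For $h=Bx\in G'$, put $u=\chi h$ and $e=u^\flat$, so that $e\in QH$. By (2.6) and (4.6), $|u|_m\le Cn^m|h|_0$, and so $|u|_p\le Cn^p|h|_0$. Hence

$$\langle h,e\rangle\ge\tfrac12|h|_0^2,\qquad\|e\|\le Cn^p|h|_0.\tag{4.7}$$

It follows that

$$\|QBx\|\ge cn^{-p}|h|_0\ge cn^{-p}N^{p-\nu}\|x\|$$

on a space of dimension at least $N/4$. Taking $N=4k$, we see that the $k$th singular value of $QB$ is at least $cn^{-p}k^{p-\nu}$ for $N_0\le k\le n$. Summing squares and using (2.3) proves (4.1) for $n\ge N_0$. Smaller $n$ are covered because $\mathscr D_n\subset\mathscr D_{N_0}$.

By (4.5), $B$ has infinite rank, so Theorem 1 gives (4.2) when $\nu\ge p$. Suppose then that $\nu<p$. Take $T=T_n$ and $N=\lfloor\theta n\rfloor$, where $\theta\in(0,1)$ will be chosen below.

Let $u_0=u$, and let $u_j$ be the $j$-fold primitive of $u$ starting from $0$. Integration by parts shows that $(u_j^\flat,u_{j-1}^\flat)\in\Gamma^*$. We impose two sets of linear conditions on $h\in G'$:

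(a) $(u_j^\flat,u_{j-1}^\flat)\in\Gamma$ for $1\le j\le m$;

(b) $u$ has integral zero over each of $\lfloor N/8\rfloor$ equal subintervals of $[0,1]$.

By Lemma 3, these are at most $2m+N/8$ conditions, so for large $n$ some nonzero $h\in G'$ satisfies them.

By (b), $\|u_1\|_{L^2[0,1]}\le CN^{-1}|h|_0$. Thus $u_m$ has norm at most $CN^{-1}|h|_0$ in $H^{m-1}[0,1]$ and at most $C|h|_0$ in $H^m[0,1]$. By interpolation, its norm in $H^p[0,1]$ is at most $CN^{p-m}|h|_0$. By (a), $e=D^mu_m^\flat$, and so (2.1) gives

$$|e|_{-p-m}\le|u_m^\flat|_{-p}\le CN^{p-m}|h|_0.$$

Interpolating with $|e|_{-p}\le Cn^p|h|_0$ and using (4.3), we obtain

$$\|Be\|\le C\theta^{p\nu/m}\,n^pN^{-\nu}|h|_0.$$

Lemma 4(ii) and (4.6) give $\|Qx\|\le Cn^{-p}N^\nu|h|_0$. Therefore $|\langle Qx,Be\rangle|\le C\theta^{p\nu/m}|h|_0^2$, with $C$ independent of $\theta$. Fix $\theta$ so that this is at most $\frac14|h|_0^2$. Then by (4.7),

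$$\langle x,\Pi Be\rangle=\langle h,e\rangle-\langle Qx,Be\rangle\ge\tfrac14|h|_0^2.$$

Hence $\|\Pi Be\|/\|e\|\ge cn^{-p}N^{p-\nu}\ge c'n^{-\nu}$, and (2.4) yields (4.2). □

PROOF OF PROPOSITION 2. Put $\mathcal L=(a^2-D^2)^p$. For $e\in QH$, let $u=(2\pi)^{-1}K_0*e$. Then $e=\mathcal Lu$ and $|u|_p\asymp\|e\|$, and $u$ vanishes with its first $p-1$ derivatives at the sites.

On $(1,\infty)$, $u$ is a square integrable solution of $\mathcal Lu=0$. It therefore solves $(D+a)^pu=0$ with zero initial data, and so vanishes. The same argument applies on $(-\infty,0)$. Thus

$$e=\mathcal Lu,\qquad\operatorname{supp}u\subset[0,1].\tag{4.8}$$

By (2.7), $|u|_0\le Cn^{-p}\|e\|$. With (4.3) and log-convexity this gives

$$\|Be\|\le C|u|_{p-\nu}\le Cn^{-\min(\nu,p)}\|e\|,$$

and the bound on $a_{T_n}$ follows from (2.4).

By (4.8), we also have

$$|\hat u(\lambda)|\le\min\big(|u|_0,\ |\lambda|^{-p}|u^{(p)}|_0\big)\le C\max(n,|\lambda|)^{-p}\|e\|.$$

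Let $\{e_i\}$ be an orthonormal basis of $QH$, with corresponding functions $u_i$. Bessel's inequality, applied to the real and imaginary parts of $e\mapsto\hat u(\lambda)$, gives $\sum_i|\hat u_i(\lambda)|^2\le C\max(n,|\lambda|)^{-2p}$. Hence

$$\|BQ\|_2^2\le C\sum_i|u_i|_{p-\nu}^2\le C\int\frac{(1+\lambda^2)^{p-\nu}}{\max(n,|\lambda|)^{2p}}\,d\lambda\le C\rho_n,$$

and (2.3) completes the proof. □

**5. Pairs of low order.** Let $p$ be a positive integer. It is known that the two endpoints can be sufficient for distinguishing Gaussian processes that have the same bridges. See Jamison (1970) on stationary reciprocal processes and Raket (2026) on Brownian covariances. The construction below places the information at prescribed interior points as well. It shows that the threshold in Theorem 1 is exact, and that no other power of $n$ can serve as a lower bound at the threshold.

THEOREM 2. *Let $p$ be a positive integer. For each of the following properties there is a compatible pair having it, with $f_0$ and $f_1$ satisfying* (1.2) *and with $\Delta$ of order exactly $2p$.*

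(i) *For a given finite set $F\subset[0,1]$ that contains $0$ and $1$ and is symmetric about $\frac12$, a full design $T$ has $I_T=I$ if and only if $T\supset F$. In that case $a_T(h)=b_T(h)=0$ for all $h$.*

(ii) *For a given $\alpha>2$, $\ \inf_{T\in\mathscr D_n}(I-I_T)\asymp n^{-\alpha}$.*

PROOF. Let $\mu=\delta_0+\sigma$, where $\sigma$ is a signed measure on $(0,1)$ of total variation less than $1$. Let $\eta\in C_c^\infty(\mathbb R)$ be even and equal to $1$ on $[-1,1]$. Set

$$f_0(\lambda)=\frac{1}{(1+\lambda^2)^p|\hat\mu(\lambda)|^2},\qquad\Delta(t)=\varepsilon\,\eta(t)\{t^{p-1}e^{-t}+(-t)^{p-1}e^t\}.$$

Then $f_0$ satisfies (1.2). Since $\hat\Delta$ is real, even and rapidly decreasing, $f_1=f_0+\hat\Delta/2\pi$ also satisfies (1.2) for small $\varepsilon>0$, and the pair is compatible. The order of $\Delta$ is $2p$. By Lemma 2, the range of $B$ is spanned by $(t^je^{-t})^\flat$ and $(t^je^t)^\flat$ for $0\le j<p$.

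We can identify these elements. For $0\le j<p$ and $0\le t\le1$,

$$\langle D^j\mu,\delta_t\rangle=\int\frac{(-i\lambda)^je^{-i\lambda t}}{(1+\lambda^2)^p\,\hat\mu(-\lambda)}\,d\lambda.$$

In the closed lower half-plane, $\hat\mu(-\lambda)$ is analytic and bounded away from zero, and the integrand is $O(|\lambda|^{-2})$ at infinity. Its only pole there is at $-i$, so the integral is $e^{-t}$ times a polynomial of degree less than $p$.

The $p$ distributions $D^j\mu$ are linearly independent, so they span the same space as the $(t^je^{-t})^\flat$. Reflection about $\frac12$ is an isometry of $H$. Writing $\check\mu$ for the reflection of $\mu$, we conclude that the range of $B$ is spanned by $D^j\mu$ and $D^j\check\mu$ for $0\le j<p$. By (2.3),

$$I-I_T\asymp\sum_{j=0}^{p-1}\big(\|QD^j\mu\|^2+\|QD^j\check\mu\|^2\big).\tag{5.1}$$

For (i), take $\sigma$ with support $F\setminus\{0,1\}$. For a full design, (5.1) vanishes exactly when $T\supset F$. Then $BQ=0$, and (2.4) gives $a_T=b_T=0$.

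For (ii), put $\ell_k=\varepsilon_0k^{-(\alpha+1)/3}$, with $\varepsilon_0$ so small that $\sum\ell_k<\frac13$. Choose disjoint intervals $J_k=(s_k-\ell_k,s_k+2\ell_k)$ in $(0,1)$, and let

$$\sigma=\sum_{k\ge1}\ell_k(\delta_{s_k}-\delta_{s_k+\ell_k}).$$

Consider the full design consisting of $0$, the points $s_k$ and $s_k+\ell_k$ for $k\le N$, and the reflections of all these points. It has at most $4N+2$ sites. The part of $\mu$ with $k>N$ is $Dv$, where $v=\sum_{k>N}\ell_k1_{(s_k,s_k+\ell_k)}$. For $j<p$,

$$\|QD^j\mu\|^2\le C|D^{j+1}v|_{-p}^2\le C|v|_0^2=C\sum_{k>N}\ell_k^3\le CN^{-\alpha}.$$

The same holds for $\check\mu$, which proves the upper bound.

For the lower bound, let $T\in\mathscr D_n$. There is a set $E$ of $n$ indices $k\le2n$ for which $J_k$ contains no site. Take $\psi\in C_c^\infty(-1,1)$ with $\psi^{(p-1)}(0)=1$, and put

$$u(t)=\sum_{k\in E}\ell_k^{p+1}\psi\big((t-s_k)/\ell_k\big).$$

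Then $|(D^{p-1}\mu)(u)|=\sum_{k\in E}\ell_k^3$ and $|u|_p^2\le C\sum_{k\in E}\ell_k^3$. By (2.2),

$$\|QD^{p-1}\mu\|^2\ge c\sum_{k\in E}\ell_k^3\ge cn^{-\alpha},$$

and (5.1) completes the proof. □

These pairs also limit any extension of Stein's result on equal spacing. Take $F=\{0,\frac12,1\}$, so that a full design with three sites loses nothing. For even $n$, the sites $j/(n-1)$, $0\le j<n$, miss $\frac12$ by $\ell=1/(2n-2)$. Applying (2.2) to $\ell^{p-1/2}\psi((t-\frac12)/\ell)$ and using (5.1) shows that they lose at least $c/n$, however large $p$ is.

For $f_0(\lambda)=(a^2+\lambda^2)^{-p}$, the exceptional pairs can be described completely. If $\mathcal L\Delta=0$ on $(-1,1)$, then (4.8) gives $BQ=0$ for the full design $\{0,1\}$, and nothing is lost. Otherwise, for $x\in\mathcal C$, apply $\mathcal L$ to the identity $K_0*Bx=\Delta*x$ on $(0,1)$. This gives $2\pi Bx=\mathcal L\Delta*x$ there, which is a nonzero bounded function for some $x$. Lemma 4 then yields $I-I_T\ge cn^{-2p}$ for all $T\in\mathscr D_n$.

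Finally, Stein (1990) observed that misspecification tends to affect the reported mean square error more than the efficiency of the predictor. A pair of order $4p$ shows that the reverse can occur. Keep $f_0(\lambda)=(a^2+\lambda^2)^{-p}$ and take $\Delta(t)=\varepsilon\eta(t)t^{2p-1}\sinh(at)$ with $\varepsilon>0$ small, so that $\mathcal L^2\Delta=0$ on $(-1,1)$. For any full design containing $0$ and $1$, (4.8) gives

$$\langle Be,e\rangle=\iint(\mathcal L^2\Delta)(s-t)\,u(s)u(t)\,ds\,dt=0\qquad(e\in QH).$$

A statistician who uses $K_0$ when $K_1$ is true therefore reports exactly the right mean square error for every linear prediction from such a design. Yet by Theorem 1, with the two covariance functions interchanged, there is a fixed weighted integral whose relative excess mean square error is at least $cn^{-2p}$ for large $n$ under (1.3).

Two questions are left open: whether the threshold $2\lceil p\rceil$ is exact for noninteger $p$, and whether (1.3) in Theorem 1(ii) can be weakened to the requirement that the gaps tend to zero.
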